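# Is return-conditioned supervised learning as good as rerunning the agent that earned the return?

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline datasets are often pooled from many agents. Given a high-return trajectory, one would like to run the agent that produced it again, but that agent is neither identified nor available. We compare return-conditioned supervised learning (RCSL) with an oracle that can do this. We prove that RCSL with the full history reaches its target at least as often as the oracle, in every stochastic environment and for every way of splitting the data into agents. If the policy's memory is broken into $m$ segments, the exact worst case is the power mean of order $1/m$ of the agents' success probabilities. The guarantee survives learning: we find the exact worst-case effect of a given excess log loss, and it involves no distribution-shift coefficient. We also prove a converse: a policy can reproduce the distribution of high-return trajectories only if the rerun oracle is reliable for some population of agents consistent with the data.

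## 1 Introduction

Return-conditioned supervised learning fits the distribution of actions given the state and the eventual return, then acts by requesting a high return. Decision Transformer (DT) [2] does this from a history, and RvS [3] from the current state.

Brandfonbrener et al. [1] proved that RCSL achieves the requested return when that return is covered by the data and the dynamics are nearly deterministic. Their bound becomes vacuous once a typical episode contains one random transition. Their finite-sample bound also requires the RCSL policy to stay close to the behavior's state distribution. Together with counterexamples [1, 4, 5], this has led to the view that RCSL is a method for deterministic problems.

Those counterexamples share a feature more specific than randomness: an agent that achieved the target would often fail to achieve it again. A skilled agent can be reliable in an environment where no trajectory ever repeats. This suggests three questions:

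- Does RCSL do as well as rerunning the agent behind a randomly chosen trajectory that achieved the target?
- How does the answer depend on the policy's memory?
- Does the answer hold for a policy learned from finite data?

We answer each with a tight bound. Draw a trajectory that achieved the target, and let $S$ be the probability that its agent achieves the target on a fresh run. RCSL with the full history attains at least the **arithmetic** mean of $S$. With a Markov state it attains at least the **geometric** mean, and this is the best bound independent of the horizon. Behavior cloning (BC) attains at most the **harmonic** mean. None of these statements restricts the noise in the environment.

## 2 Preliminaries

### 2.1 Setup

A trajectory is $\tau=(o_1,a_1,r_1,\dots,o_H,a_H,r_H,o_{H+1})$, and $h_t$ is its prefix ending in $o_t$. Observations, actions and rewards take finitely many values, with $r_t\in[0,1]$. The return is $g=\sum_t r_t$, and $J(\pi)=\mathbb E_\pi[g]$.

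The environment draws $(r_t,o_{t+1})$ from an arbitrary law depending on $(h_t,a_t)$, so partially observed problems are included. We take $o_1$ to be fixed. A random start can be treated as the outcome of a dummy first step. With the full history, one can instead apply the results of Section 3 to each start separately.

**Agents.** Each trajectory is collected by drawing an agent $\omega$ from a finitely supported distribution $\mu$ and running its policy $\beta_\omega(a\mid h)$. We write $P_\beta$ for the joint law of $(\omega,\tau)$. The learner sees only $\tau$. Many populations give the same trajectory law, and our bounds hold for all of them.

**Targets.** Each trajectory has a label $z(\tau)$, and we request a value $z^*$. The label may be the return, a bin of returns, or the indicator of $g\ge y$. The last choice gives top-% BC. Put
$$E=\{z(\tau)=z^*\},\qquad \alpha=P_\beta(E)>0,\qquad Q=P_\beta(\cdot\mid E),\qquad W(\pi)=P_\pi(E).$$
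Thus $\alpha$ is the return coverage of [1].

**Memory.** A policy acts on a state $s_t$, which is a function of $h_t$ that includes $t$. We require the representation to be *sufficient*, meaning that:

1. $s_{t+1}$ is a function of $(s_t,a_t,r_t,o_{t+1})$;
2. the environment's law depends on $h_t$ only through $s_t$;
3. $s_{H+1}$ determines whether $E$ occurred.

The representation *has $m$ segments* if $\{1,\dots,H\}$ splits into $m$ intervals within which nothing is forgotten. That is, whenever $t$ and $t+1$ lie in the same interval, $s_{t+1}$ determines $(s_t,a_t,r_t,o_{t+1})$.

For an MDP, with the reward collected so far included in the state as in [1], the standard choices are as follows.

| Representation | Segments |
|---|---|
| Full history | $1$ |
| History cleared every $K$ steps | $\lceil H/K\rceil$ |
| Sliding window spanning $K$ observations | $H-K+1$ |
| Current observation | $H$ |

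### 2.2 The RCSL policy and the rerun oracle

With infinite data, RCSL learns
$$\pi^E(a\mid s)=Q(a_t=a\mid s_t=s).$$
It may act arbitrarily at states that have probability zero under $Q$.

Let $S=S(\omega)=W(\beta_\omega)$. Since $Q(\omega)=\mu(\omega)S(\omega)/\alpha$, successful trajectories weight each agent by its success probability. Define
$$M_p=(\mathbb E_Q S^p)^{1/p},\qquad M_0=\exp(\mathbb E_Q\log S).$$
These means are nondecreasing in $p$. The *rerun oracle* draws $\omega$ from $Q$ and runs it afresh. It succeeds with probability
$$M_1=\frac{\mathbb E_\mu S^2}{\mathbb E_\mu S},$$
which we call the *repeatability* of the target.

### 2.3 Related work

The closest work is [1], whose two main theorems we revisit. Štrupl et al. [8] study iterated conditioning near deterministic kernels. Zhou et al. [9] study stitching in deterministic environments.

Paster et al. [4] and Yang et al. [5] change the conditioning variable to remove luck from it. Yang et al. prove consistency, for both history-dependent and Markov policies, when that variable is exactly conditionally independent of every transition and reward. We keep the original conditioning variable and allow any amount of dependence.

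In general stochastic environments, the known guarantee is improvement over the pooled behavior [6, 7]. Russo [7, Corollary 4.5] quantifies it by the influence of the action at a single state. His bound for learned policies [7, Proposition 6.1] uses an occupancy ratio, as does [1, Theorem 2].

Several of our tools are classical. Lemma 1 uses the joint convexity behind data processing for $f$-divergences [10]. Theorem 3 uses the KL duality of Honda and Takemura [11], which we rederive in the case needed. The likelihood bounds follow the standard method [12], used for horizon-free imitation by Foster et al. [13]. The weakest case of our result, the geometric mean, can also be obtained from the variational bound behind EM policy search [14] by treating the agent as a latent variable. To our knowledge, the comparison with the rerun oracle, the exact exponent $1/m$, the exact reduction and the converse are new.

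## 3 When does RCSL reach its target?

We start with infinite data.

**Theorem 1 (Comparison with the rerun oracle).** *For every environment, population of agents and sufficient representation with $m$ segments,*
$$W(\pi^E)\ \ge\ M_{1/m}=\left(\mathbb E_Q S^{1/m}\right)^m.$$
*For every $m$ and every finitely supported law on $(0,1]$, there is an MDP in which $S$ has this law under $Q$ and equality holds.*

The proof is in Appendix A.1. To see the idea for $m=1$, let $V$ be the probability that the current agent succeeds from a history $h$. An oracle restarted at $h$ would succeed with probability $\mathbb E_\beta[V^2\mid h]/\mathbb E_\beta[V\mid h]$. An RCSL action does not lower this quantity on average. Nor does a random transition, because it reveals nothing about the agent and the ratio is convex in $V$.

**Corollary 1.** *Let $F=1-M_1=\mathbb E_\mu[S(1-S)]/\alpha$. With the full history, RCSL misses its target with probability at most $F$. With any sufficient representation, it misses with probability at most $F\log\frac{e}{\alpha F}$.*

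Two earlier results follow by choosing the population. In both the behavior is Markov, so keeping the history does not change $\pi^E$.

- Every behavior is a mixture of deterministic policies [15]. If the dynamics are $\epsilon$-close to deterministic, each such policy follows one trajectory with probability at least $1-\epsilon H$. Hence $S(1-S)\le\epsilon H$. For a requested return $f$, this gives $f-J(\pi^E)\le\epsilon H^2/\alpha$, which implies the bound of [1, Theorem 1].
- Take the agent to be the identity of the first action. Then $M_1=\alpha+\operatorname{Var}_\mu(S)/\alpha$ gives the bound of [7, Corollary 4.5].

Other choices give guarantees in environments where every step is random.

**Corollary 2 (Competing with the best agents in the data).** *Suppose that, for some $\sigma>0$, $\eta\in(0,1/e]$ and $\rho\in(0,1]$:*

1. *Concentration: every agent has $P_{\beta_\omega}(|g-J(\beta_\omega)|>\sigma)\le\eta$.*
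2. *Agent coverage: agents with $J(\beta_\omega)\ge J_\rho$ have total weight at least $\rho$.*

*Then some target $E=\{g\ge y\}$ has $\alpha\ge\rho/2$ and satisfies, for every sufficient representation,*
$$J_\rho-J(\pi^E)\le5\sqrt{H\sigma\log(e/\rho)}+\frac{2H\eta\log(1/\eta)}{\rho}.$$
*The order $\sqrt{H\sigma}$ cannot be improved by any choice of threshold, even for $\rho=1/4$ and arbitrarily small $\eta$.*

For example, if every agent's return is sub-Gaussian with variance proxy $O(H)$, the regret is $\tilde O(H^{3/4})$. Both corollaries are proved in Appendix A.2.

**Tightness.** Fix a law $\nu^*$ on $(0,1]$ with finite support. Consider $m$ steps with one live state and one absorbing failure state. Action $x$ keeps the process alive with probability $x^{1/m}$. The only reward is $1$ for surviving all $m$ steps, and this is the target.

Agent $x$ always plays $x$ and has weight proportional to $\nu^*(x)/x$. Then $S(x)=x$, and $S$ has law $\nu^*$ under $Q$. Markov RCSL draws a new action from $\nu^*$ at every step, so
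$$W(\pi^E)=\left(\int x^{1/m}\,d\nu^*\right)^m.$$
Adding idle steps inside the segments extends the example to any $H\ge m$. With the full history, RCSL repeats its first action and obtains exactly $M_1$.

Equality also holds in every one-step problem if each action is regarded as an agent. This includes all three examples in [1, Figure 1].

**Necessity.** RCSL is trained to imitate the successful trajectories. Repeatability characterizes when their distribution can be reproduced at all. Let $M_1^*$ be the supremum of $M_1$ over all populations with the given trajectory law.

**Theorem 2 (Repeatability is necessary and sufficient for imitation).** *With the full history, and with total variation taken over trajectories,*
$$\frac{(1-M_1^*)^2}{25}\ \le\ \inf_\pi \mathrm{TV}(P_\pi,Q)\ \le\ \mathrm{TV}(P_{\pi^E},Q)\ \le\ \sqrt{2(1-M_1^*)}.$$

The proof is in Appendix A.3. Neither direction depends on the horizon or on $\alpha$.

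## 4 Sample complexity without occupancy mismatch

We now consider learned policies. Define the excess loss on successful trajectories by
$$L(\pi)=\sum_{t=1}^H\mathbb E_Q\,\mathrm{KL}\big(\pi^E(\cdot\mid s_t)\,\|\,\pi(\cdot\mid s_t)\big).$$

A small loss does not keep $W(\pi)$ close to $W(\pi^E)$. Suppose the behavior chooses uniformly between *stay* and *quit*. Quitting fails. Staying succeeds immediately with probability $H^{-2}$ and otherwise continues, except at step $H$, where it always succeeds.

Here $\pi^E$ always stays and has $W=1$. Modify it to stay at the last step with probability only $1/H$. The new policy has $W\le2/H$. Since $\alpha\ge1/(2H^2)$, its loss is at most $2H^22^{-H}\log H$. A comparison with $\pi^E$ therefore needs a further assumption, such as the occupancy bound in [1].

A comparison with $M_{1/m}$ needs no such assumption. Write $\mathrm{kl}$ for the KL divergence between Bernoulli laws.

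**Theorem 3 (Exact reduction to supervised learning).** *Let $\nu^*$ be the law of $S$ under $Q$. Let $\pi$ be a policy on a sufficient representation with $m$ segments, with $L(\pi)<\infty$. There is a finitely supported law $\nu$ on $[0,1]$ such that*
$$m\,\mathrm{KL}(\nu^*\|\nu)\le L(\pi)\qquad\text{and}\qquad W(\pi)\ge\left(\int x^{1/m}\,d\nu\right)^m.\tag{1}$$
*Moreover, either $W(\pi)\ge M_{1/m}$ or $\mathrm{kl}(M_{1/m},W(\pi))\le L(\pi)$. Consequently,*
$$W(\pi)\ge M_{1/m}-\sqrt{L(\pi)/2},\qquad 1-W(\pi)\le2(1-M_{1/m})+2L(\pi).\tag{2}$$

The proof is in Appendix A.4.

For a finite-sample statement, let $\hat\pi$ minimize the empirical log loss of $\pi(a\mid s,z)$ over a finite class $\Pi$, using $N$ independent trajectories. We run it with $z=z^*$. As in [1], the population loss is
$$\bar L(\pi)=\frac1H\sum_t\mathbb E_\beta\,\mathrm{KL}\big(P_\beta(\cdot\mid s_t,z)\,\|\,\pi(\cdot\mid s_t,z)\big).$$

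**Corollary 3 (Sample complexity).** *Each of the following holds with probability at least $1-\delta$.*

*(a) If every $\pi\in\Pi$ has $\pi(a\mid s,z)\ge e^{-c}$, and $\min_\Pi\bar L\le\epsilon_{\rm approx}$, then*
$$W(\hat\pi)\ge M_{1/m}-\sqrt{\frac{2H}{\alpha}\left(\epsilon_{\rm approx}+\frac{(2+c)\log(2|\Pi|/\delta)}{N}\right)}.$$

*(b) If the state is the full history and $\min_\Pi\bar L=0$, then*
$$\sqrt{W(\hat\pi)}\ge\sqrt{M_1}-\sqrt{\frac{2\log(|\Pi|/\delta)}{\alpha N}}.$$

The proof is in Appendix A.5. In case (b), the regret bound of Corollary 2 increases by only
$$4H\sqrt{\log(|\Pi|/\delta)/(\rho N)}.$$
The estimation term in [1, Corollary 3] scales as $(C_f/\alpha_f)H^2N^{-1/4}$. There $C_f$ bounds the occupancy mismatch, and $\alpha_f$ lower-bounds return coverage at every state. Here coverage is needed only at the start, and $C_f$ does not appear.

**Tightness.** In the chain of Section 3, let $\pi$ draw every action from any finitely supported $\nu$. Then $L(\pi)=m\,\mathrm{KL}(\nu^*\|\nu)$ and $W(\pi)=(\int x^{1/m}d\nu)^m$. Thus (1) gives the exact worst case for every $\nu^*$, every $m$ and every loss budget.

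## 5 Comparing methods and forms of memory

### 5.1 Comparison to behavior cloning

On a sufficient representation, BC reproduces the law of every $s_t$, by induction on $t$ [16]. It therefore succeeds with probability $\alpha$. Since $\mathbb E_Q[1/S]=\mu(S>0)/\alpha$, we have $\alpha\le M_{-1}$, with equality if every agent can succeed.

Suppose that 1% of the agents always succeed and the rest succeed once in a thousand attempts. In every MDP, at every horizon, the following holds.

| Method | Mean | Success probability |
|---|---|---|
| BC | harmonic | about 1.1% |
| Markov RCSL | geometric | at least 53.6% |
| Full-history RCSL | arithmetic | at least 91% |

As its length grows, the chain of Section 3 approaches all three means at once. The Markov policy loses because it has a new chance to copy an unreliable agent at every step. This is a cost of the same forgetting that lets Markov policies stitch trajectories in the experiments of [1, Appendix B].

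### 5.2 Comparison of sliding and cleared contexts

A sliding window retains more information than a context cleared every $K$ steps. Yet Theorem 1 gives it a weaker guarantee, because it forgets something at almost every step. This difference is real.

**Proposition 1.** *Let $2\le K\le H$ and $m=H-K+1$. There are MDPs and populations in which $W(\pi^E_{\rm sliding})/M_{1/m}$ is arbitrarily close to $1$, while*
$$W(\pi^E_{\rm sliding})\le2^{\,1+\lceil H/K\rceil-m}\;W(\pi^E_{\rm cleared}).$$

The proof is in Appendix A.6. Both success probabilities are very small in the construction, so the separation concerns their ratio.

## 6 Discussion

Near determinism is one way to make a return repeatable. Reliable agents are another. Full-history RCSL benefits from either without being told which agents produced the data, and it needs only on the order of $\log|\Pi|$ successful trajectories to do so.

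The results have limits. Exact returns are rarely repeatable under dense noisy rewards, so the bounds are most useful for sparse rewards, bins and thresholds. Coverage $\alpha$ can still be exponentially small. Our finite-memory policies see both the target and the reward collected so far; a policy that sees only their difference pools data across targets and is in general a different object. Finally, Theorem 2 concerns reproducing the successful trajectories. The example in Section 4 shows that ideal RCSL can reach a target that is not repeatable, although there an exponentially small loss removes this ability.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Let the segments start at $1=t_1<\dots<t_m$, and put $t_{m+1}=H+1$. Define $V_j=P_\beta(E\mid\omega,h_{t_j})$. Then $V_1=S$, and $V_{m+1}=1$ almost surely under $Q$.

Fix a segment $j$ and condition throughout on a starting state $s_{t_j}=s$ with $Q(s)>0$. Let $\xi=(\omega,h_{t_j})$. Partial records of the segment form a tree with root $\varnothing$. Its edges alternate between actions $a$ and outcomes $\zeta=(r,o')$. At a node $u$, define
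$$V(\xi,u)=P_\beta(E\mid\xi,u),\qquad v(u)=P_\beta(E\mid u).$$
On nodes with $Q(u)>0$, define
$$\Lambda(\varnothing)=1,\qquad\Lambda(ua)=\Lambda(u),\qquad\Lambda(u\zeta)=\Lambda(u)\frac{v(u)}{v(u\zeta)}.$$
Write $\Lambda_j$ for the value of $\Lambda$ at the end of the segment.

At an action node, $(s,u)$ and the current state determine each other. Hence $Q(a\mid u)=\pi^E(a\mid s_t)$. At an outcome node, Bayes' rule gives $Q(\zeta\mid u)=P(\zeta\mid u)v(u\zeta)/v(u)$. Multiplying along a path yields
$$Q(u)\Lambda(u)=P_{\pi^E}(u)\qquad\text{whenever }Q(u)>0.\tag{3}$$

**Lemma 1.** *Let $\phi:(0,\infty)\to\mathbb R$ be such that $\psi(x)=x\phi(x)$ is convex and tends to $0$ at $0$. Then*
$$\mathbb E_Q[\phi(V_j)\mid s]\le\mathbb E_Q[\phi(\Lambda_jV_{j+1})\mid s].$$

*Proof.* Put
$$\Phi(u)=Q(u)\,\mathbb E_Q[\phi(\Lambda V)\mid u]=\frac{P_\beta(u)}{v(\varnothing)}\,\mathbb E_\beta[V\phi(\Lambda V)\mid u].$$
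Terms with $V=0$ count as zero. In particular, $\Phi(u)=0$ when $Q(u)=0$. It suffices to show that $\Phi(u)$ is at most the sum of $\Phi$ over the children of $u$.

At an action node, $\Lambda$ does not change, and
$$V(\xi,u)=\sum_aP_\beta(a\mid\xi,u)V(\xi,ua).$$
The map $V\mapsto V\phi(\Lambda V)=\psi(\Lambda V)/\Lambda$ is convex. Apply Jensen's inequality for each $\xi$ and average.

At an outcome node, sufficiency makes $\zeta$ independent of $\xi$ given $u$. So the conditional law of $\xi$ is the same at $u$ and at its children. Also,
$$\big(V(\xi,u),v(u)\big)=\sum_\zeta P(\zeta\mid u)\,\big(V(\xi,u\zeta),v(u\zeta)\big).$$
Let $b=\Lambda(u)v(u)$. At $u$, and at each child with $v>0$, we have $\Lambda=b/v$ and therefore
$$V\phi(\Lambda V)=\frac vb\,\psi\!\left(\frac{bV}{v}\right).$$
This is the perspective of a convex function. With value $0$ at the origin, it is jointly convex on $\{V\ge0,v>0\}\cup\{(0,0)\}$. A child with $v=0$ has $V=0$ almost surely. Jensen's inequality applies again. ∎

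Now let $\pi$ be any policy on the representation with $L(\pi)<\infty$. Define
$$W_j=P_\pi(E\mid s_{t_j}),\qquad R_j=\prod_{t=t_j}^{t_{j+1}-1}\frac{\pi(a_t\mid s_t)}{\pi^E(a_t\mid s_t)},$$
$$Z_j=\Lambda_jR_j\frac{W_{j+1}}{W_j},\qquad U_j=\frac{V_j}{W_j}.$$
Since the loss is finite, $\pi$ can produce every trajectory in the support of $Q$. Hence all these variables are positive under $Q$. Moreover, $U_1=S/W(\pi)$ and $U_{m+1}=1$.

We have
$$\mathbb E_QZ_j\le1,\qquad\mathbb E_QR_j\le1,\qquad-\sum_j\mathbb E_Q\log R_j=L(\pi).\tag{4}$$
For the first claim, (3) shows that $\mathbb E_Q[Z_j\mid s]$ is the sum of $P_\pi(u)W_{j+1}/W_j$ over a subset of the leaves. The sum over all leaves is $1$. For the second, each factor of $R_j$ has conditional mean at most $1$ given $s$ and the preceding record of the segment. The third is the definition of $L$.

Take $\pi=\pi^E$, so that $R_j=1$, and let $k=m-j+1$. We show by backward induction that $\mathbb E_QU_j^{1/k}\le1$. Lemma 1 with $\phi(x)=(x/W_j)^{1/k}$ gives
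$$\mathbb E_QU_j^{1/k}\le\mathbb E_Q(Z_jU_{j+1})^{1/k}.$$
For $k=1$, the right side is at most $1$ by (4). For $k>1$, Hölder's inequality bounds it by
$$(\mathbb E_QZ_j)^{1/k}\left(\mathbb E_QU_{j+1}^{1/(k-1)}\right)^{1-1/k}\le1.$$
The case $j=1$ is the claimed inequality. Tightness was shown in Section 3. ∎

### A.2 Proofs of Corollaries 1 and 2

**Corollary 1.** The first claim is Theorem 1 with $m=1$. For every $m$,
$$1-W(\pi^E)\le1-M_0\le\mathbb E_Q\log(1/S)=\frac{\mathbb E_\mu[S\log(1/S)]}{\alpha}.\tag{5}$$
If $F=0$, this is zero. Otherwise, use $\log(1/S)\le(1-S)(1+\log(1/S))$. Jensen's inequality under the probability measure $(1-S)Q/F$ then gives
$$\mathbb E_Q\log(1/S)\le F+F\log\frac{\mathbb E_Q[(1-S)/S]}{F}\le F\log\frac e{\alpha F}.\qquad∎$$

**Upper bound in Corollary 2.** Let $\ell=\log(e/\rho)$. If $\sigma\ell>H$, the bound exceeds $H$ and we may take $y=0$. Otherwise, set $k=\lceil\sqrt{H\ell/\sigma}\rceil\ge\ell$ and
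$$T_i=\mu\big(J(\beta_\omega)\ge J_\rho-2i\sigma\big).$$
Since $\rho\le T_0\le\dots\le T_k\le1$, some $i\in\{1,\dots,k\}$ satisfies
$$T_i/T_{i-1}\le e^{\ell/k}\le1+(e-1)\ell/k.$$

Take $y=J_\rho-(2i-1)\sigma$. Agents counted in $T_{i-1}$ have $S\ge1-\eta$, so $\alpha\ge T_{i-1}/2\ge\rho/2$. Agents not counted in $T_i$ have $S\le\eta$. In both groups, $S\log(1/S)\le\eta\log(1/\eta)$. The remaining agents have weight $T_i-T_{i-1}$ and satisfy $S\log(1/S)\le1/e$. By (5),
$$1-M_0\le\frac{2\ell}{k}+\frac{2\eta\log(1/\eta)}{\rho}.$$
Every policy has $J(\pi)\ge y-H(1-W(\pi))$. The result follows from
$$(2k-1)\sigma+2H\ell/k\le5\sqrt{H\sigma\ell}.$$

**Lower bound in Corollary 2.** Let $H\ge4$, let $k$ be a positive multiple of $4$, and set $\sigma=H/(8k^2)$.

The first action selects a level $i\in\{1,\dots,k\}$. The environment then reveals a fair bit $b$, and the state records $(i,b)$. The second action is one of the following.

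- *Cash* pays $H/4+(i+b)\sigma$, which is at most $H/2$.
- *Gamble* pays $3H/4$ with probability $\gamma$, and $0$ otherwise.

Payments are spread evenly over steps $2,\dots,H$. There are $k$ equally weighted agents. Agent $i$ selects level $i$ and gambles with probability $\gamma$. For small enough $\gamma$, the concentration assumption holds with any prescribed $\eta$.

We compute limits as $\gamma\to0$. The best agent has value $J^*=H/4+(k+\frac12)\sigma$. The worst agent in the top quarter has value $J_{1/4}=J^*-(k/4-1)\sigma$. There are three cases.

1. The threshold admits every cash payment. Then $\pi^E$ selects a uniform level and cashes. Its value is $J^*-(k-1)\sigma/2$, so its regret is at least $k\sigma/4$.
2. It admits exactly the cash payments with $i+b\ge n$, where $2\le n\le k+1$. Then $\pi^E$ selects level $n-1$ with probability $1/(2(k+1-n)+1)\ge1/(2k)$. If it does so and $b=0$, it gambles and forfeits at least $H/4$. Its regret is at least $H/(16k)-k\sigma/4=k\sigma/4$.
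3. It admits no cash payment. Then $\pi^E$ always gambles, and its regret is at least $H/4$.

There are finitely many distinct targets, and $k\sigma/4>\sqrt{H\sigma}/12$. So for small enough $\gamma$, every threshold has regret at least $\sqrt{H\sigma}/12$. ∎

### A.3 Proof of Theorem 2

For any population, (3) and Lemma 1 with $\phi(x)=\sqrt x$ give
$$B:=\sum_\tau\sqrt{Q(\tau)P_{\pi^E}(\tau)}=\mathbb E_Q\sqrt{\Lambda_1}\ge\mathbb E_Q\sqrt S\ge M_1.$$
By Cauchy–Schwarz, $\mathrm{TV}(P_{\pi^E},Q)\le\sqrt{1-B^2}\le\sqrt{2(1-M_1)}$. This distance depends only on the trajectory law, so we may take the supremum over populations.

For the converse, suppose that $\mathrm{TV}(P_\pi,Q)\le\kappa^2$ with $0<\kappa<1/5$. We construct two agents with $M_1\ge1-5\kappa$. This suffices, since that inequality is trivial for larger $\kappa$.

Let $\beta(a\mid h)=P_\beta(a\mid h)$ and $\lambda=(1-\kappa)\alpha$. On nodes with $P_\beta(u)>0$, put
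$$\Gamma(u)=\lambda P_\pi(u)/P_\beta(u).$$
Let $x(u)=\Gamma(u)$ if $\Gamma\le1$ at $u$ and at all its ancestors, and let $x(u)=0$ otherwise. Then $x\in[0,1]$ starts at $\lambda$ and is unchanged by outcomes. At action nodes,
$$\sum_a\beta(a\mid u)x(ua)\le x(u).$$

We extend $x$ to a martingale $q$ with $x\le q\le1$. Set $q(\varnothing)=\lambda$ and leave $q$ unchanged by outcomes. At an action node, set
$$q(ua)=x(ua)+c_u(1-x(ua)),$$
with $c_u\in[0,1]$ chosen so that $\sum_a\beta(a\mid u)q(ua)=q(u)$. Such a choice exists because the sum is at most $q(u)$ at $c_u=0$ and equals $1$ at $c_u=1$.

Give weights $\lambda$ and $1-\lambda$ to the agents
$$\beta_1(a\mid u)=\beta(a\mid u)\frac{q(ua)}{q(u)},\qquad\beta_0(a\mid u)=\beta(a\mid u)\frac{1-q(ua)}{1-q(u)}.$$
Neither agent reaches a node where its formula is undefined. The products telescope to $\lambda P_{\beta_1}=qP_\beta$ and $(1-\lambda)P_{\beta_0}=(1-q)P_\beta$. So this population has the required trajectory law.

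Let $A$ be the event that the trajectory passes through a node with $\Gamma>1$. Summing over the first such nodes gives $P_\beta(A)\le\lambda P_\pi(A)$. Hence
$$P_\pi(A)-\kappa^2\le Q(A)\le P_\beta(A)/\alpha\le(1-\kappa)P_\pi(A),$$
and so $P_\pi(A)\le\kappa$.

On $\operatorname{supp}Q\setminus A$, the inequality $q\ge x$ gives $P_{\beta_1}\ge P_\pi$. Since $P_\pi(\operatorname{supp}Q)\ge1-\kappa^2$, it follows that $W(\beta_1)\ge1-\kappa^2-\kappa\ge1-2\kappa$. Therefore
$$M_1\ge\frac{\lambda W(\beta_1)^2}{\alpha}\ge(1-\kappa)(1-2\kappa)^2\ge1-5\kappa.\qquad∎$$

### A.4 Proof of Theorem 3

We use the notation of Appendix A.1. Fix $\theta\in[0,1]$ and define
$$\phi_k(x)=k\log\left(1-\theta+\theta x^{1/k}\right),\qquad\phi_0=0.$$
The function $\chi(t)=\phi_k(e^t)$ is nondecreasing and convex. Hence
$$(x\phi_k(x))''=\frac{\chi'(\log x)+\chi''(\log x)}{x}\ge0.$$
Also $x\phi_k(x)\to0$ at $0$. So Lemma 1 applies to $x\mapsto\phi_k(x/W_j)$. Convexity of $t\mapsto\phi_1(e^t)$ further gives
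$$\phi_k(xx')\le\phi_1(x)+\phi_{k-1}(x')\qquad(k\ge2).$$

With $k=m-j+1$, and using $U_{m+1}=1$ when $k=1$, we obtain
$$\mathbb E_Q\phi_k(U_j)\le\mathbb E_Q\phi_k\!\left(\frac{Z_j}{R_j}U_{j+1}\right)\le\mathbb E_Q\phi_1(Z_j/R_j)+\mathbb E_Q\phi_{k-1}(U_{j+1}).$$
By Jensen's inequality and (4),
$$\mathbb E_Q\phi_1(Z_j/R_j)=\mathbb E_Q\log\big((1-\theta)R_j+\theta Z_j\big)-\mathbb E_Q\log R_j\le-\mathbb E_Q\log R_j.$$
Write $X=S^{1/m}$, $a=\mathbb E_QX$ and $b=W(\pi)^{1/m}$. Summing over $j$ gives
$$G(\theta):=\mathbb E_Q\log(1-\theta+\theta X/b)\le L(\pi)/m\qquad\text{for all }\theta\in[0,1].\tag{6}$$
If $b\ge a$, every claim holds with $\nu=\nu^*$. Assume from now on that $b<a$.

**Proof of (1).** We have $G'(0)=a/b-1>0$, so $G$ has a maximizer $\theta\in(0,1]$. Put $D=1-\theta+\theta X/b$. Then
$$G'(\theta)=\frac{1-\mathbb E_Q[1/D]}{\theta}.$$
Thus $\mathbb E_Q[1/D]\le1$, with equality if $\theta<1$.

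Let $\nu$ have density $1/D$ relative to $\nu^*$ on $(0,1]$, and put its remaining mass at $0$. By (6), $\mathrm{KL}(\nu^*\|\nu)=G(\theta)\le L(\pi)/m$. Whether or not $\theta=1$, the identity
$$1=(1-\theta)\mathbb E_Q[1/D]+\frac\theta b\,\mathbb E_Q[X/D]$$
gives $\mathbb E_Q[X/D]=b$. Hence $\int x^{1/m}d\nu=b$, as required.

**Proof of the remaining claims.** Since $X\in(0,1]$, concavity gives
$$G(\theta)\ge a\log(1-\theta+\theta/b)+(1-a)\log(1-\theta).$$
At $\theta=(a-b)/(1-b)$, the right side equals $\mathrm{kl}(a,b)$. Apply data processing to the event that $m$ independent Bernoulli variables all equal $1$. This yields
$$\mathrm{kl}(M_{1/m},W(\pi))=\mathrm{kl}(a^m,b^m)\le m\,\mathrm{kl}(a,b)\le L(\pi).$$
Pinsker's inequality gives the first bound in (2). The Hellinger bound $\mathrm{kl}(p,q)\ge(\sqrt{1-p}-\sqrt{1-q})^2$ gives the second. ∎

### A.5 Proof of Corollary 3

**(a)** For $\pi\in\Pi$, let
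$$Y=\frac1H\sum_t\log\frac{P_\beta(a_t\mid s_t,z)}{\pi(a_t\mid s_t,z)}.$$
Under $P_\beta$, we have $Y\le c$ and $\mathbb EY=\bar L(\pi)$. The AM–GM inequality gives $\mathbb Ee^{-Y}\le1$. So $\Psi(x)=e^{-x}-1+x$ satisfies $\mathbb E\Psi(Y)\le\bar L(\pi)$.

Put $\lambda=1/(2+c)$. For $x\le c$,
$$\Psi(\lambda x)\le\tfrac\lambda2\Psi(x),\qquad\Psi(-\lambda x)\le\lambda\Psi(x).$$
For $x\le0$, both left sides are at most $\lambda^2\Psi(x)$, by the power series. For $0\le x\le c$, they are at most $\lambda^2x^2/2$ and $\lambda^2x^2$ respectively, while $\Psi(x)\ge x^2/(2+x)\ge\lambda x^2$. It follows that
$$\mathbb Ee^{-\lambda Y}\le e^{-\lambda\bar L(\pi)/2},\qquad\mathbb Ee^{\lambda Y}\le e^{2\lambda\bar L(\pi)}.$$

Let $\Delta=(2+c)\log(2|\Pi|/\delta)/N$. By Markov's inequality and a union bound, both of the following hold with probability at least $1-\delta$:

- the sample mean of $Y$ is at least $\bar L(\pi)/2-\Delta$ for every $\pi\in\Pi$;
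- it is at most $2\epsilon_{\rm approx}+\Delta$ for a fixed minimizer of $\bar L$.

Since $\hat\pi$ minimizes this sample mean, $\bar L(\hat\pi)\le4(\epsilon_{\rm approx}+\Delta)$. Keeping only the label $z^*$ in $\bar L$ gives $L(\hat\pi)\le H\bar L(\hat\pi)/\alpha$. Now apply (2).

**(b)** Let
$$R=\prod_t\frac{\pi(a_t\mid h_t,z)}{P_\beta(a_t\mid h_t,z)}.$$
Then $\mathbb E_\beta R\le1$. By Markov's inequality and a union bound, with probability at least $1-\delta$, every $\pi\in\Pi$ satisfies
$$\prod_{i=1}^N\sqrt{R(\tau_i)}\le\frac{|\Pi|}{\delta}\left(\mathbb E_\beta\sqrt R\right)^N.$$
For $\hat\pi$, realizability makes the left side at least $1$. Hence, for this policy,
$$\mathbb E_Q(1-\sqrt R)^2\le\frac{2(1-\mathbb E_\beta\sqrt R)}{\alpha}\le\frac{2\log(|\Pi|/\delta)}{\alpha N}=:d^2.$$

For any $\gamma>0$, minimizing a quadratic in $\sqrt R$ shows that
$$\Lambda_1R+\frac{(1-\sqrt R)^2}{\gamma}\ge\frac{\Lambda_1}{1+\gamma\Lambda_1}.$$
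By (3), $W(\hat\pi)\ge\mathbb E_Q[\Lambda_1R]$. Since $x^2/(1+\gamma x)$ is convex, Lemma 1 gives
$$W(\hat\pi)+\frac{d^2}{\gamma}\ge\mathbb E_Q\frac{S}{1+\gamma S}\ge\frac{M_1}{1+\gamma}.$$
If $d<\sqrt{M_1}$, take $\gamma=d/(\sqrt{M_1}-d)$ to obtain $W(\hat\pi)\ge(\sqrt{M_1}-d)^2$. Otherwise the claim is trivial. ∎

### A.6 Proof of Proposition 1

Fix $\gamma\in(0,1)$ with $(1+\gamma)^m<2$, and let $n$ be a large integer. There are $m$ windows of $K$ consecutive steps. Let $w_t$ be the number of windows that contain $t$.

Use a survival chain of length $H$ with actions $\{0,\dots,n+1\}$. At step $t$, action $a$ survives with probability $\gamma^{w_ta}$. The only reward is for surviving every step. An action sequence therefore succeeds with probability $\gamma^{\Sigma_1+\dots+\Sigma_m}$, where $\Sigma_j$ is the sum of the actions in window $j$.

The agents are indexed by
$$\mathcal X=\{x\in\mathbb Z_{\ge0}^K:\ |x|_1\in\{n,n+1\}\}.$$
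Agent $x$ plays the entries of $x$ periodically, so $S(x)=\gamma^{m|x|_1}$. Give it weight proportional to $1/S(x)$. Then $x$ is uniform on $\mathcal X$ under $Q$. As $n\to\infty$, each of the two possible sums has probability tending to $1/2$.

Under $Q$, every window of actions is uniform on $\mathcal X$. Thus at each step $t\ge K$, the sliding-window policy chooses uniformly among the actions that complete its previous $K-1$ actions to an element of $\mathcal X$. Generate its actions as though it stays alive. By induction, every window of this sequence is also uniform on $\mathcal X$.

Unless the previous $K-1$ actions already sum to $n+1$, the next window sum is $n$ or $n+1$ with equal conditional probabilities. The exception has probability at most $(K-1)/(n+K)$ at each step. So $(\Sigma_j-n)_{j\le m}$ converges in law to independent fair bits, and
$$W(\pi^E_{\rm sliding})\sim\gamma^{mn}\left(\frac{1+\gamma}{2}\right)^m\sim M_{1/m}.$$

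For the cleared context, put $m'=\lceil H/K\rceil$. Apply Theorem 1 and keep only the agents with $|x|_1=n$. This gives
$$W(\pi^E_{\rm cleared})\ge M_{1/m'}\ge(1-o(1))\,\gamma^{mn}2^{-m'}.$$
Since $(1+\gamma)^m<2$, the claim follows for large $n$. ∎
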